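# ALMOST SURE CONVERGENCE OF A HYBRID PROJECTION ALGORITHM WITHOUT ASYMPTOTIC REGULARITY: A SHARP CRITERION IN $L^p[0,1]$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tang, Chang, Liu and Liu proved strong convergence of a hybrid projection algorithm for countably many closed quasi-$\phi$-asymptotically nonexpansive mappings of a bounded closed convex set, with a common fixed point and a common sequence $k_n\to1$. They assumed asymptotic regularity or uniform Lipschitz continuity. We study when this assumption can be deleted, with almost sure convergence, if the total weight $\lambda_n$ given to the mappings is drawn independently at each step from a compact subinterval of $(0,1)$. For identically distributed nonconstant $\lambda_n$, it can be deleted in every separable uniformly convex and uniformly smooth space, once $k_n$ is enlarged so as to tend to $1$ slowly enough. In $L^p[0,1]$, $1<p<\infty$, it can be deleted for such $\lambda_n$ if and only if $\sum(k_n-1)=\infty$. In these spaces we also find the exact condition for arbitrary independent $\lambda_n$, and no deterministic weights satisfy it. The counterexamples use a single continuous quasi-$\phi$-nonexpansive mapping.

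**AMS Subject Classification:** 47H09, 47H10, 47J25

**Key Words:** quasi-$\phi$-asymptotically nonexpansive mapping, asymptotic regularity, hybrid projection algorithm, random weights, counterexample

## 1. Introduction

In what follows $E$ is a real uniformly convex and uniformly smooth Banach space, and $C\subset E$ is nonempty, bounded, closed and convex. The symbols $J$, $\phi$, $\Pi$ and the classes of mappings are recalled in Section 2.

In 2003, Nakajo and Takahashi [8] obtained strong convergence for nonexpansive mappings in Hilbert spaces by adding a projection step to the Mann iteration. In 2008, Takahashi, Takeuchi and Kubota [11] gave a version with decreasing sets. In 2009, Zhou and Gao [15] treated families of closed, asymptotically regular, quasi-$\phi$-asymptotically nonexpansive mappings, using one half-space for each mapping at each step. In 2010, Tang, Chang, Liu and Liu [12] used a single half-space per step:

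$$
\begin{cases}
x_0\in C,\quad C_0=C,\\
y_n=J^{-1}\big(\alpha_nJSx_n+\beta_nJx_n+\sum_{i\ge1}\gamma_{ni}JT_i^nx_n\big),\\
C_{n+1}=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n)+\xi_n\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{cases}
\qquad \xi_n=\sum_{i\ge1}\gamma_{ni}(k_n-1)M. \tag{1.1}
$$

Here $S$ is closed and quasi-$\phi$-nonexpansive, and the $T_i$ are closed and quasi-$\phi$-asymptotically nonexpansive with a common sequence $\{k_n\}$. The weights are nonnegative, sum to $1$, and satisfy

$$\liminf_n\alpha_n\beta_n>0,\qquad \liminf_n\beta_n\gamma_{ni}>0\quad(i\ge1). \tag{1.2}$$

They showed that $x_n\to\Pi_Fx_0$, where $F\neq\emptyset$ is the common fixed point set, if the $T_i$ are asymptotically regular. They also stated this conclusion for uniformly Lipschitz $T_i$. In [12], $M$ is the supremum of $\phi(z,x_n)$ over $z\in F$ and $n\ge1$. That number depends on future iterates, so we take for $M$ a positive upper bound of $\phi$ on $C\times C$, fixed in advance.

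Later papers weakened the assumptions on the space or enlarged the class of mappings; see [2], [7], [9]. As far as we know, the results for schemes of this kind all retain asymptotic regularity or a uniform continuity condition on the powers. When no powers are used, a closedness condition is enough; see [12, Corollary 3.2] and [1].

Our aim is to find how far the regularity assumption can be removed while keeping the scheme (1.1). We choose $\lambda_n=1-\beta_n$ independently at random in an interval $[a,b]\subset(0,1)$. Theorem 3.1 gives conditions for almost sure convergence in separable spaces, and Theorem 3.2 gives matching counterexamples in $L^p[0,1]$. For instance, if $\lambda_n$ is uniform on an interval of length $\sigma_n$, then the assumption can be removed in $L^p[0,1]$ exactly when

$$\sum_n(k_n-1)\,\sigma_n^{\max\{2,p\}}=\infty .$$

Thus slow convergence of $k_n$ helps. This contrasts with the condition $\sum(k_n-1)<\infty$, which has been customary for Mann iterations since Schu [10].

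## 2. Preliminaries

The normalized duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is bijective, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

This is a convex function of $x$ and also of $Jy$, and

$$\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle. \tag{2.1}$$

The generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ over $C$. We write $B_R$ for the closed ball of radius $R$ about $0$.

A mapping $T:C\to C$ is *closed* if its graph is closed. It is *quasi-$\phi$-asymptotically nonexpansive with sequence* $\{k_n\}$, where $1\le k_n\to1$, if its fixed point set $F(T)$ is nonempty and

$$\phi(z,T^nx)\le k_n\phi(z,x)\qquad(z\in F(T),\ x\in C,\ n\ge1).$$

Any larger sequence tending to $1$ then serves as well. If $k_n\equiv1$ serves, $T$ is *quasi-$\phi$-nonexpansive*. It is *asymptotically regular* if $\sup_{x\in C}\|T^{n+1}x-T^nx\|\to0$.

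**Lemma 2.1** (see [5]). *(i) For $x\in E$ and $z\in C$,*
$$\phi(z,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(z,x),\qquad \langle z-\Pi_Cx,\,J\Pi_Cx-Jx\rangle\ge0 .$$

*(ii) For bounded sequences, $\phi(x_n,y_n)\to0$ implies $x_n-y_n\to0$. Equivalently, for each $R>0$ the nondecreasing function*
$$\omega_R(t)=\inf\big(\{1\}\cup\{\phi(x,y):x,y\in B_R,\ \|x-y\|\ge t\}\big)$$
*is positive for $t>0$.*

**Lemma 2.2** (see [15]). *The fixed point set of a closed quasi-$\phi$-asymptotically nonexpansive mapping $T:C\to C$ is closed and convex.*

**Lemma 2.3** (see [14], [12, Lemma 2.4]). *For each ball of a uniformly convex space there is a continuous strictly increasing function $g$, with $g(0)=0$, such that*
$$\Big\|\sum_m t_mw_m\Big\|^2\le\sum_m t_m\|w_m\|^2-t_it_j\,g(\|w_i-w_j\|)\qquad(i\ne j)$$
*whenever the $w_m$ lie in that ball, $t_m\ge0$ and $\sum t_m=1$.*

For $x\in E$ and $v\in E^*$ we shall use the functions

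$$y(t)=J^{-1}(Jx+tv),\qquad D_{x,v}(t)=\phi(x,y(t)),\qquad h_{x,v}(t)=D_{x,v}(t)/t\quad(t>0).$$

**Lemma 2.4.** *For $z\in E$ and $t>0$,*

$$\phi(z,y(t))=\phi(z,x)+D_{x,v}(t)-2t\langle z-x,v\rangle, \tag{2.2}$$

$$h_{x,v}'(t)=\phi(y(t),x)/t^2. \tag{2.3}$$

*In particular, $h_{x,v}$ and $D_{x,v}$ are strictly increasing when $v\ne0$.*

*Proof.* We have $D_{x,v}(t)=\|Jx+tv\|^2-\|x\|^2-2t\langle x,v\rangle$, which gives (2.2). Differentiating and using (2.1),
$$tD_{x,v}'(t)=2t\langle y(t)-x,v\rangle=D_{x,v}(t)+\phi(y(t),x).$$
This is (2.3). □

When $E=L^p(\mu)$, $1<p<\infty$, we put

$$q=\frac p{p-1},\qquad r=\max\{2,p\},\qquad s=\min\{2,q\},$$

so that $(s-1)r=s$. The sign $\asymp$ denotes two-sided bounds with constants depending only on $p$. Estimates like (2.4) below are familiar from the theory of the $p$-Laplacian (compare [3]); we include a proof.

**Lemma 2.5.** *Let $E=L^p(\mu)$, $x\in E$, $f=Jx$ and $0\ne v\in L^q(\mu)$. Then*

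$$D_{x,v}(1)\asymp Q(f,v):=(\|f\|+\|v\|)^{2-q}\int_{\{v\neq0\}}(|f|+|v|)^{q-2}v^2\,d\mu. \tag{2.4}$$

*Moreover, there is $K=K(p)\ge1$ such that, for all $x,y\in E$, $v\in E^*$, $\theta>0$ and $0\le t\le1$,*

$$\phi(x,y)\le K\phi(y,x),\qquad D_{x,v}(t\theta)\le Kt^sD_{x,v}(\theta). \tag{2.5}$$

*Proof.* By Hölder's inequality, and by comparing the integrand with $|v|^q$, the number $Q(f,v)$ lies between $\|v\|^2$ and $(\|f\|+\|v\|)^{2-q}\|v\|^q$.

Suppose that $\|v\|\ge\|f\|/2$. Then $Q(f,v)\asymp\|v\|^2$. Also $D_{x,v}(1)$ is the value at $(f+v,f)$ of the functional $\phi$ of $E^*$. So $D_{x,v}(1)\asymp\|v\|^2$, by homogeneity and Lemma 2.1(ii) in $E^*$.

Suppose that $\|v\|<\|f\|/2$, and put $f_t=f+tv$ and $H(t)=\|f_t\|^2$. By Tonelli's theorem $H'$ is absolutely continuous on $[0,1]$, and almost everywhere

$$H''(t)=2(q-1)\|f_t\|^{2-q}\int|f_t|^{q-2}v^2+2(2-q)\|f_t\|^{2-2q}\Big(\int|f_t|^{q-2}f_tv\Big)^2 ,$$

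with integrals over $\{v\ne0\}$. By the Cauchy–Schwarz inequality, $H''(t)$ lies between $2$ and $2(q-1)$ times $\|f_t\|^{2-q}\int|f_t|^{q-2}v^2$. We have $\|f_t\|\asymp\|f\|+\|v\|$. Since $q-2>-1$, we also have the scalar estimate
$$\int_0^1(1-t)|u+tw|^{q-2}dt\asymp(|u|+|w|)^{q-2}\qquad(u,w\in\mathbb R,\ w\ne0).$$
Now (2.4) follows from $D_{x,v}(1)=\int_0^1(1-t)H''(t)\,dt$.

The first part of (2.5) holds because $Q(f,v)\asymp Q(f+v,-v)$. For the second, if $q\le2$, then $Q(f,tv)\le t^qQ(f,v)$ directly. If $q>2$, then $Q(f,tv)\le2^{q-2}t^2Q(f,v)$. This is direct when $\|v\|\le\|f\|$, and otherwise follows from the first sentence of the proof. □

The last lemma is a special case of the conditional Borel–Cantelli principle of Lévy (compare [13, Section 12.15]).

**Lemma 2.6.** *Let $Z_n\ge0$ be uniformly bounded random variables adapted to a filtration $\{\mathcal F_n\}$. Suppose that $\mathbb E[Z_n\mid\mathcal F_{n-1}]\ge b_n$, where the constants $b_n\ge0$ satisfy $\sum b_n=\infty$. Then $\sum Z_n=\infty$ almost surely.*

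*Proof.* There is $c>0$ with $e^{-Z_n}\le1-cZ_n$ for all $n$. Hence
$$\mathbb E\exp\Big(-\sum_{n\le m}Z_n\Big)\le\prod_{n\le m}(1-cb_n)\to0.\qquad\square$$

## 3. Main Results

Fix a sequence $1\le k_n\to1$, an interval $[a,b]\subset(0,1)$, and numbers $c_{ni}\ge0$ such that

$$0<c_n:=\sum_{i\ge1}c_{ni}\le1,\qquad\limsup_nc_n<1,\qquad\liminf_nc_{ni}>0\quad(i\ge1).$$

Then $c_*:=\inf_nc_n>0$. We use (1.1) with the weights

$$\alpha_n=\lambda_n(1-c_n),\qquad\beta_n=1-\lambda_n,\qquad\gamma_{ni}=\lambda_nc_{ni},\qquad\lambda_n\in[a,b]. \tag{3.1}$$

They satisfy (1.2). Conversely, all weights satisfying (1.2) have this form, apart from finitely many $n$.

We call $(S,\{T_i\},x_0)$ *admissible data* if:

- $x_0\in C$, and $S:C\to C$ is closed and quasi-$\phi$-nonexpansive;
- each $T_i:C\to C$ is closed and quasi-$\phi$-asymptotically nonexpansive with sequence $\{k_n\}$;
- $F=F(S)\cap\bigcap_iF(T_i)\ne\emptyset$.

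Put

$$\varepsilon_n=c_n(k_n-1)M,\qquad v_n=(1-c_n)JSx_n+\sum_ic_{ni}JT_i^nx_n-Jx_n .$$

Then $Jy_n=Jx_n+\lambda_nv_n$ and $\xi_n=\lambda_n\varepsilon_n$. By (2.2),

$$C_{n+1}=\{z\in C_n:\ 2\langle z-x_n,v_n\rangle\ge h_{x_n,v_n}(\lambda_n)-\varepsilon_n\}. \tag{3.2}$$

Note that $x_n$ and $v_n$ depend only on $\lambda_0,\dots,\lambda_{n-1}$.

**Theorem 3.1.** *Let $E$ be separable. There is a sequence $1<\bar k_n\to1$, depending only on $E$ and $C$, with the following property. Let $\lambda_0,\lambda_1,\dots$ be independent random variables with values in $[a,b]$, and assume one of these conditions:*

*(a) the $\lambda_n$ are identically distributed and not almost surely constant, and $k_n\ge\bar k_n$ for all $n$;*

*(b) $E=L^p(\mu)$ with $1<p<\infty$, and $\sum_n\rho_n=\infty$, where*

$$\rho_n=\inf_{\theta\in[a,b]}\Big\{\mathbb P(\lambda_n<\theta)+(k_n-1)\,\mathbb E\big[(\lambda_n-\theta)_+^{\,r}\big]\Big\}. \tag{3.3}$$

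*Then, for any admissible data, the sequence defined by (1.1) and (3.1) converges strongly to $\Pi_Fx_0$ almost surely.*

*Proof.* The proof has five steps. The first follows [12], and the first two hold for every sequence $\{\lambda_n\}\subset[a,b]$.

(I) *The sequence $\{x_n\}$ converges to some $\bar x\in C$, and*

$$\sum_n\phi(x_{n+1},x_n)<\infty,\qquad Sx_n\to\bar x,\qquad T_i^nx_n\to\bar x\quad(i\ge1). \tag{3.4}$$

For $z\in F$, Lemma 2.3 in $E^*$ gives

$$\phi(z,y_n)\le\phi(z,x_n)+\xi_n-\beta_n\gamma_{ni}\,g(\|Jx_n-JT_i^nx_n\|). \tag{3.5}$$

The same holds with $\alpha_n$ and $S$ in place of $\gamma_{ni}$ and $T_i^n$. So the closed convex sets $C_n$ contain $F$, and the iteration is well defined.

By Lemma 2.1(i),
$$\phi(x_m,x_n)\le\phi(x_m,x_0)-\phi(x_n,x_0)\qquad(m\ge n).$$
Since $C$ is bounded, the series in (3.4) converges and $\{x_n\}$ is Cauchy. Next, $\phi(x_{n+1},y_n)\le\phi(x_{n+1},x_n)+\xi_n\to0$, so $y_n\to\bar x$. Thus $\phi(z,x_n)-\phi(z,y_n)\to0$, and the rest of (3.4) follows from (3.5) and (1.2).

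(II) *If $x_{n+1}=x_n$ for infinitely many $n$, then $\bar x=\Pi_Fx_0$.*

Along these indices,
$$T_i^nx_n\to\bar x,\qquad T_i(T_i^nx_n)=T_i^{n+1}x_{n+1}\to\bar x .$$
Closedness gives $T_i\bar x=\bar x$. It also gives $S\bar x=\bar x$, so $\bar x\in F$. Since $F\subset C_n$, we have $\phi(\bar x,x_0)\le\phi(z,x_0)$ for every $z\in F$. In view of Lemma 2.2, this proves the claim.

(III) *A threshold for $\lambda_n$.*

Write $h_n=h_{x_n,v_n}$ and $D_n=D_{x_n,v_n}$, and define

$$\theta_n=\inf\big(\{t\in[a,b]:h_n(t)>\varepsilon_n\}\cup\{b\}\big).$$

If $\lambda_n<\theta_n$, then $x_n\in C_{n+1}$ by (3.2), and so $x_{n+1}=x_n$. If $\lambda_n>\theta_n$, then $h_n(\theta_n)\ge\varepsilon_n$, and therefore

$$D_n(\theta_n)\ge a\varepsilon_n,\qquad2\langle x_{n+1}-x_n,v_n\rangle\ge h_n(\lambda_n)-h_n(\theta_n). \tag{3.6}$$

By (II), it suffices to prove that almost surely $\lambda_n<\theta_n$ infinitely often.

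Let $\mathcal F_n$ be generated by $\lambda_0,\dots,\lambda_n$. We check that $\theta_n$ is $\mathcal F_{n-1}$-measurable. A mapping between Polish spaces with closed graph is Borel [6, Theorem 14.12], so $S$ and the $T_i$ are Borel. The generalized projection of $x_0$ onto a nonempty set $\{z\in C:\langle z,w_k\rangle\ge b_k,\ k\le n\}$ is a Borel function of the pairs $(w_k,b_k)$. Indeed, by uniform convexity the minimizer over $C$ of
$$\phi(z,x_0)+j\sum_k(b_k-\langle z,w_k\rangle)_+$$
depends continuously on these pairs, and it converges to that projection as $j\to\infty$. By induction, $x_n$ and $v_n$ are $\mathcal F_{n-1}$-measurable, and hence so is $\theta_n$.

(IV) *The conclusion under (a).*

Choose $R>0$ with $C\subset B_R$, and put $\omega=\omega_R$ and $\Phi(t)=\omega(t\omega(t))$. Then $0<\Phi(t)\le1$ for $t>0$. By repeating each value $1/j$ often enough, choose $0<t_n\to0$ with $\sum\Phi(t_n)=\infty$. Define $\bar k_n=1+\sqrt{t_n}$.

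Since $\lambda_n$ is nonconstant, there are $m\in\mathbb R$ and $\sigma,\pi_0>0$ with

$$\mathbb P(\lambda_n<m)\ge\pi_0,\qquad\mathbb P(\lambda_n\ge m+\sigma)\ge\pi_0. \tag{3.7}$$

Suppose that $\lambda_n\ge\theta_n+\sigma$. For $t\in[\theta_n,\lambda_n]$, the point $y(t)=J^{-1}(Jx_n+tv_n)$ lies in $B_R$. By (3.6) and (2.1),
$$a\varepsilon_n\le D_n(t)\le4R\|x_n-y(t)\| .$$
Hence $h_n'(t)\ge\omega(a\varepsilon_n/(4R))$ by (2.3). Since $\|v_n\|\le2R$, (3.6) yields

$$\|x_{n+1}-x_n\|\ge\frac\sigma{4R}\,\omega\Big(\frac{a\varepsilon_n}{4R}\Big).$$

As $\varepsilon_n\ge c_*M\sqrt{t_n}$, the right side is at least $t_n\omega(t_n)$ for large $n$. So for large $n$, $\lambda_n\ge\theta_n+\sigma$ implies $\phi(x_{n+1},x_n)\ge\Phi(t_n)$.

Now put
$$Z_n=\mathbf 1_{\{\lambda_n<\theta_n\}}+\Phi(t_n)\mathbf 1_{\{\lambda_n\ge\theta_n+\sigma\}} .$$
Considering the cases $\theta_n\ge m$ and $\theta_n<m$, we get $\mathbb E[Z_n\mid\mathcal F_{n-1}]\ge\pi_0\Phi(t_n)$. By Lemma 2.6, $\sum Z_n=\infty$ almost surely. The second terms of the $Z_n$ have a finite sum by (3.4). Hence almost surely $\lambda_n<\theta_n$ infinitely often.

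(V) *The conclusion under (b).*

Suppose that $\sigma:=\lambda_n-\theta_n>0$. By (2.3) and (2.5), $h_n'\ge D_n(\theta_n)/K$ on $[\theta_n,\lambda_n]$. Apply (2.2) with $z=x_{n+1}$ at the parameter $t\theta_n$, where $0<t\le1$. Its left side is nonnegative, so (3.6) and (2.5) give

$$\phi(x_{n+1},x_n)\ge2t\theta_n\langle x_{n+1}-x_n,v_n\rangle-D_n(t\theta_n)\ge D_n(\theta_n)\Big(\frac{a\sigma t}K-Kt^s\Big).$$

Take $t=(a\sigma/(2K^2))^{1/(s-1)}$. Since $D_n(\theta_n)\ge ac_*M(k_n-1)$, there is a constant $c>0$ such that

$$\phi(x_{n+1},x_n)\ge c\,(k_n-1)(\lambda_n-\theta_n)_+^{\,r}\qquad\text{for all }n. \tag{3.8}$$

The variables
$$Z_n=\mathbf 1_{\{\lambda_n<\theta_n\}}+(k_n-1)(\lambda_n-\theta_n)_+^{\,r}$$
satisfy $\mathbb E[Z_n\mid\mathcal F_{n-1}]\ge\rho_n$. Lemma 2.6, (3.4) and (3.8) now finish the proof as in (IV). □

The next theorem supplies the counterexamples. It involves no probability.

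**Theorem 3.2.** *Let $C$ be the closed unit ball of $L^p[0,1]$, $1<p<\infty$, and let $M\ge4$. There exist $\eta>0$ and $N_0\ge1$ such that, for every $N\ge N_0$ and every sequence $\{\theta_n\}\subset[a,b]$, the following holds.*

*There are $x_0\in C$ and a continuous quasi-$\phi$-nonexpansive mapping $T:C\to C$ with exactly one fixed point, such that the sequence defined by (1.1) and (3.1), with $S=I$ and $T_i=T$ for all $i$, converges to a point not fixed by $T$ whenever $\lambda=\{\lambda_n\}$ belongs to*

$$\Lambda=\Big\{\{\lambda_n\}\subset[a,b]:\ \lambda_n\ge\theta_n\ \ (n\ge N),\quad\sum_{n\ge N}(k_n-1)(\lambda_n-\theta_n)^r\le\eta\Big\}.$$

*Proof.* We first construct the iterates, in such a way that the step at which a point is cut off can be read from the point itself. We then construct $T$ to fit them.

We work in the isometric space $L^p(\mathbb R)$, with $C=B_{2L}$ and with $M'=4L^2M$ in place of $M$. Here $L\ge2$ will depend only on $p,a,c_*$. Division by $2L$ then gives the stated form. The constants $K_0,K_1,\delta_0$ below also depend only on $p,a,c_*$. There are six steps.

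(I) *Two estimates.*

Let $e=\mathbf 1_{[0,1)}$ and $u_j=\mathbf 1_{[-j-1,-j)}$ for $j\ge0$. Define functions $f_n$ ($n\ge1$) and finite-dimensional spaces $X_n$ ($n\ge0$) as follows.

- If $p\ge2$, let $f_n=\mathbf 1_{[n,n+1)}$, and let $X_n$ be spanned by $u_0,e,f_1,\dots,f_n$.
- If $p<2$, let $f_n$ be the $n$th Rademacher function on $[0,1)$, extended by zero. Let $X_n$ be spanned by $u_0$ and the indicators of the dyadic subintervals of $[0,1)$ of length $2^{-n}$.

The functions $e,f_n,u_j$ are orthonormal in $L^2$, and have norm one in $L^p$ and $L^q$. We regard $X_n$ as a subspace of both $L^p$ and $L^q$. Then $JX_n=X_n$, $f_n\in X_n$, and $f_m$ annihilates $X_n$ for $m>n$. Put

$$P_n=\{x\in X_{n-1}:\|x-e\|\le1/2\}.$$

First, for $x\in P_n$ and $t\ge0$ there is $w\in L^p$, annihilated by $X_{n-1}$, with

$$\langle w,f_n\rangle=t,\qquad\|x+w\|^2\le\|x\|^2+K_0t^r. \tag{3.9}$$

For $p\ge2$ take $w=tf_n$, so that $\|x+w\|^p=\|x\|^p+t^p$. For $p<2$ take the pointwise product $w=t'xf_n$, where $t'=t/\langle x,e\rangle\le2t$. Then
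$$\|x+w\|^p\le\tfrac12\big(|1+t'|^p+|1-t'|^p\big)\|x\|^p\le(1+t'^2)^{p/2}\|x\|^p .$$
In both cases (3.9) follows, because $1/2\le\|x\|\le3/2$.

Second, let $0<\delta\le1/2$, and let $g$ be either $\delta f_n$ or $\delta f_n+\delta^se$. Then

$$D_{x,g}(t)\asymp(t\delta)^s\qquad(x\in P_n,\ 0<t\delta\le1). \tag{3.10}$$

To see this, use (2.4) with $v=tg$. The factor before the integral is $\asymp1$. If $p\ge2$, the interval $[n,n+1)$ contributes $(t\delta)^q$ to the integral, and $[0,1)$ contributes at most $(t\delta^q)^q\le(t\delta)^q$. If $p<2$, then $t\delta/2\le|v|\le2t\delta$ on $[0,1)$ and $v=0$ elsewhere, while
$$\int_0^1(|Jx|+|v|)^{q-2}\asymp1 .$$
Here the upper bound is Hölder's inequality. The lower bound holds because $|x|\ge1/4$ on a subset of $[0,1)$ of measure at least $1/3$. This proves (3.10).

Given $\theta\in[a,b]$, Lemma 2.4 shows that there is a unique $t(x)>0$ for which $v=t(x)g$ satisfies $h_{x,v}(\theta)=\delta^s$. It depends continuously on $x\in P_n$. By (3.10), (2.3) and (2.5), we can choose $\delta_0\le1/2$ and enlarge $K_0$ so that, for $\delta\le\delta_0$,

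$$
\begin{gathered}
K_0^{-1}\le t(x)\le K_0,\qquad\|v\|\le2c_*,\\
D_{x,v}(1/c_*)\le K_0\delta^s,\qquad h_{x,v}'\le K_0\delta^s\ \text{ on }[a,1].
\end{gathered}\tag{3.11}
$$

(II) *Choice of the parameters.*

Put $L=2+K_0^2$, so that now $\varepsilon_n=c_n(k_n-1)M'$. Let $\eta_1>0$ satisfy $2\eta_1\le\delta_0^s$. A further smallness condition, depending only on $p,a,c_*$, is imposed in (III). Put $\eta=\eta_1/M'$, and choose $N_0\ge1$ with $\varepsilon_n\le\eta_1$ for $n\ge N_0$.

Fix $N\ge N_0$ and $\{\theta_n\}$. We may take $\theta_n=a$ for $n<N$, as this does not change $\Lambda$. Let

$$\mathcal A=\{n:n\ge N\}\cup\{n:1\le n<N,\ \varepsilon_n=0\}.$$

For $\lambda\in\Lambda$ we then have $\lambda_n\ge\theta_n$ for all $n$, and

$$\sum_{n\in\mathcal A}\varepsilon_n(\lambda_n-\theta_n)^r\le\eta_1. \tag{3.12}$$

For $n\in\mathcal A$ put $d_n=2^{-n}\eta_1$ and $\delta_n=(\varepsilon_n+d_n)^{1/s}\le\delta_0$. Since $\delta_n\to0$, there is an infinite set $\mathcal B\subset\mathcal A$ with $\sum_{l\in\mathcal B}\delta_l^{s-1}\le1$. Define

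$$
g_n=\begin{cases}\delta_nf_n,&n\in\mathcal B,\\ \delta_nf_n+\delta_n^se,&n\in\mathcal A\setminus\mathcal B,\end{cases}
\qquad z^*=Le+L\sum_{l\in\mathcal B}\delta_l^{s-1}f_l\in C .
$$

For $n\in\mathcal A$ and $x\in P_n$, let $\hat v_n(x)=t_n(x)g_n$ be the vector given by (I) for $\theta=\theta_n$ and $\delta=\delta_n$. Put

$$W_nx=J^{-1}\big(Jx+\hat v_n(x)/c_n\big).$$

By (3.11), $W_n$ maps $P_n$ continuously into $C$. For both forms of $g_n$ we have $\langle z^*-x,g_n\rangle\ge(L-2)\delta_n^s$. So (2.2) and (3.11) give

$$\phi(z^*,W_nx)-\phi(z^*,x)\le K_0\delta_n^s-2K_0^{-1}(L-2)\delta_n^s<0. \tag{3.13}$$

Finally, let $x_0=J^{-1}(e+\zeta u_0)$, where $\zeta>0$ is so small that $\|x_0-e\|\le1/4$ and

$$16L\zeta+4\zeta^2\le\varepsilon_n\qquad(n\ge1,\ n\notin\mathcal A). \tag{3.14}$$

This is possible because there are only finitely many such $n$, and each has $\varepsilon_n>0$.

(III) *An auxiliary iteration.*

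For $\lambda\in\Lambda$, start from $x_0$ and $C_0=C$. If $n\notin\mathcal A$, put $C_{n+1}=C_n$. If $n\in\mathcal A$, define $C_{n+1}$ by (3.2) with $v_n=\hat v_n(x_n)$. In both cases put $x_{n+1}=\Pi_{C_{n+1}}x_0$. We show by induction that this is well defined and that $x_n\in P_n$ for all $n\ge1$.

We have $x_1=x_0\in P_1$, and only the steps $n\in\mathcal A$ need attention. The number $\tau_n=h_{x_n,v_n}(\lambda_n)-\varepsilon_n$ satisfies

$$d_n\le\tau_n\le d_n+K_0(\lambda_n-\theta_n)\delta_n^s. \tag{3.15}$$

Take $w$ from (3.9) with $x=x_n$ and $t=\tau_n/(2t_n(x_n)\delta_n)$. Using $(s-1)r=s$ and $d_n\le\delta_n^s$, we get

$$K_0t^r\le K_1\big(d_n+\varepsilon_n(\lambda_n-\theta_n)^r\big).$$

The functionals $e$, $Jx_0$ and $g_k$ ($k<n$) belong to $X_{n-1}$, so they annihilate $w$. Hence $x_n+w$ satisfies all the earlier linear constraints, and it satisfies the new one with equality. For small $\eta_1$ it lies in $C$, by (3.9) and (3.12). Therefore $C_{n+1}\neq\emptyset$, and

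$$\phi(x_{n+1},x_0)\le\phi(x_n+w,x_0)\le\phi(x_n,x_0)+K_1\big(d_n+\varepsilon_n(\lambda_n-\theta_n)^r\big).$$

Summing and using (3.12) gives $\phi(x_{n+1},x_0)\le2K_1\eta_1$. By Lemma 2.1(ii), we can take $\eta_1$ so small that this forces $\|x_{n+1}-x_0\|\le1/4$.

In particular, $x_{n+1}$ is an interior point of $C$. The multiplier rule for finitely many linear constraints gives

$$Jx_{n+1}=Jx_0+\sum_{k\in\mathcal A,\ k\le n}\mu_kg_k,\qquad\mu_k\ge0, \tag{3.16}$$

where $\mu_k=0$ unless the $k$th constraint is an equality at $x_{n+1}$. Thus $x_{n+1}\in X_n$, and so $x_{n+1}\in P_{n+1}$.

(IV) *Iterates belonging to different steps of $\mathcal A$ are separated.*

For $n\in\mathcal A$, let $U_n\subset P_n$ be the closure of $\{x_n(\lambda):\lambda\in\Lambda\}$. For $n\notin\mathcal A$, let $U_n=\emptyset$. Put

$$V_j=\overline{\bigcup_{m>j}U_m}\qquad(j\ge0).$$

We claim that $U_n\cap V_n=\emptyset$ for every $n\in\mathcal A$.

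Let $n\in\mathcal A$ and $\Delta=x_{n+1}-x_n$. By (3.2), (3.11) and (3.15), $d_n/4\le\|\Delta\|\le1$. In (3.16) we have $\mu_k\langle\Delta,g_k\rangle\le0$ for $k<n$, because $x_n$ satisfies the $k$th constraint. With (2.1) and Lemma 2.1(i), this gives

$$\tfrac12\phi(x_{n+1},x_n)\le\langle\Delta,Jx_{n+1}-Jx_n\rangle\le\langle\Delta,Jx_{n+1}-Jx_0\rangle\le\mu_n\|g_n\| .$$

Since $\langle f_n,Jx_{n+1}\rangle=\mu_n\delta_n$, Lemma 2.1(ii) shows that

$$\inf_{\lambda\in\Lambda}\langle f_n,Jx_{n+1}(\lambda)\rangle>0\qquad(n\in\mathcal A). \tag{3.17}$$

Now let $n<m$ belong to $\mathcal A$, and let $m'\ge n$ be the largest element of $\mathcal A$ below $m$. Then $x_m=x_{m'+1}$. By (3.17), $\langle f_{m'},Jx\rangle>0$ on $U_m$, whereas this quantity vanishes on $U_n\subset X_{n-1}$. So $U_n\cap U_m=\emptyset$.

Next choose $l\in\mathcal B$ with $l\ge n$. The $l$th constraint gives $\langle x,f_l\rangle\ge d_l/(2K_0\delta_l)$ on $V_l$, whereas $\langle x,f_l\rangle=0$ on $U_n$. Since $V_n=V_l\cup\bigcup_{n<m\le l}U_m$, the claim follows.

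(V) *Definition of $T$ on a closed set.*

By (3.16), every $x\in V_0$ satisfies $Jx=y+\zeta u_0$ with $y$ supported in $[0,\infty)$. For such $x$ put
$$R_jx=J^{-1}(y+\zeta u_j)\qquad(j\ge0).$$
Since $z^*$ is supported in $[0,\infty)$,

$$\|R_jx\|=\|x\|,\qquad\phi(z^*,R_jx)=\phi(z^*,x). \tag{3.18}$$

The sets $JR_j(V_j)$ are translates of the closed sets $JV_j$, and their mutual distances are at least $\zeta$. Hence $A=\bigcup_{j\ge0}R_j(V_j)$ is a closed subset of $C$. It does not contain $z^*$.

By (IV), $V_j$ is the disjoint union of the closed sets $U_{j+1}$ and $V_{j+1}$. So the formula

$$T(R_jx)=\begin{cases}R_{j+1}x,&x\in V_{j+1},\\ W_{j+1}x,&x\in U_{j+1},\end{cases}$$

defines a continuous mapping $T:A\to C$. By (3.13) and (3.18), $\phi(z^*,Tx)\le\phi(z^*,x)$ on $A$. There is no fixed point in $A$, since $R_{j+1}x\ne R_jx$ and (3.13) is strict. As $R_0x=x$, we have

$$T^jx=R_jx\quad(0\le j<n),\qquad T^nx=W_nx\qquad(x\in U_n). \tag{3.19}$$

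(VI) *Extension of $T$, and conclusion.*

Dugundji's theorem [4] states that a continuous mapping from a closed subset of a metric space into a normed space has a continuous extension with values in the convex hull of its range. Let $G:C\to E^*$ be such an extension of $JT$. Then $\|Gx\|\le2L$. For $x\in C$ put

$$\kappa(x)=\frac{\phi(z^*,x)}{\max\{\phi(z^*,x),\ \phi(z^*,J^{-1}Gx)\}+\operatorname{dist}(x,A)},$$

$$Tx=J^{-1}\big((1-\kappa(x))Jz^*+\kappa(x)Gx\big).$$

The denominator is positive, $0\le\kappa\le1$, and $\kappa=1$ on $A$. So this is a continuous extension $T:C\to C$, and $Tz^*=z^*$. By convexity,

$$\phi(z^*,Tx)\le\kappa(x)\,\phi(z^*,J^{-1}Gx)\le\phi(z^*,x).$$

The last inequality is strict outside $A\cup\{z^*\}$. Thus $F(T)=\{z^*\}$, and $T$ is quasi-$\phi$-nonexpansive.

We check by induction that, for $\lambda\in\Lambda$, the scheme (1.1) with $S=I$ and $T_i=T$ is the auxiliary iteration. In that scheme $v_n=c_n(JT^nx_n-Jx_n)$.

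- If $n=0$, then $v_0=0$ and $C_1=C_0$.
- If $n\in\mathcal A$, then (3.19) gives $v_n=\hat v_n(x_n)$.
- If $n\ge1$ and $n\notin\mathcal A$, then $x_n\in U_m$, where $m$ is the next element of $\mathcal A$. By (3.19), $v_n=c_n\zeta(u_n-u_0)$, so $\|v_n\|\le2\zeta$. For all $z\in C$, (3.14) gives
$$h_{x_n,v_n}(\lambda_n)-2\langle z-x_n,v_n\rangle\le8L\|v_n\|+\|v_n\|^2\le\varepsilon_n .$$
Hence $C_{n+1}=C_n$.

By step (I) of the proof of Theorem 3.1, $\{x_n\}$ converges. Its limit satisfies $\|\bar x-e\|\le1/2$, whereas $\langle z^*,e\rangle=L\ge2$. So $\bar x\ne z^*$, and $\bar x$ is not fixed by $T$. □

**Remark.** Since $\{k_n\}$ may always be enlarged, Theorem 3.1(a) applies in a separable space to every family considered in [12], with the regularity assumption deleted. One only replaces $k_n$ by $\max\{k_n,\bar k_n\}$ and draws the $\lambda_n$ at random; two possible values are enough. We do not claim that $\{\bar k_n\}$ is optimal in a general space. One could instead change the scheme so that it tests $T_i^n$ and $T_i^{n+1}$ at the same point. The proof of Theorem 3.1 shows that, under its hypotheses, (1.1) almost surely does this infinitely often by itself.

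For fixed $\{k_n\}$, $\{c_{ni}\}$ and independent $\{\lambda_n\}$ in $[a,b]$, say that *regularity is removable* in $E$ if $x_n\to\Pi_Fx_0$ almost surely for every choice of $C$, $M$ and admissible data. The two theorems combine as follows.

**Corollary 3.1.** *Regularity is removable in $L^p[0,1]$, $1<p<\infty$, if and only if $\sum\rho_n=\infty$, with $\rho_n$ as in (3.3). If $\sum\rho_n<\infty$, the probability of convergence to a point outside $F$ can be made arbitrarily close to $1$, using one continuous quasi-$\phi$-nonexpansive mapping of the unit ball.*

*Proof.* Sufficiency is Theorem 3.1(b). Suppose that $\sum\rho_n<\infty$, and choose $\theta_n$ at which the expression in (3.3) is at most $\rho_n+2^{-n}$. By Markov's inequality, the set $\Lambda$ of Theorem 3.2 satisfies

$$\mathbb P(\lambda\notin\Lambda)\le\sum_{n\ge N}\mathbb P(\lambda_n<\theta_n)+\frac1\eta\sum_{n\ge N}(k_n-1)\,\mathbb E\big[(\lambda_n-\theta_n)_+^{\,r}\big].$$

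The right side tends to $0$ as $N\to\infty$, since $\eta$ does not depend on $N$. □

**Corollary 3.2.** *Let $E=L^p[0,1]$, $1<p<\infty$, and let the $\lambda_n$ be independent with values in $[a,b]$.*

*(i) If the $\lambda_n$ are identically distributed and not almost surely constant, then regularity is removable if and only if $\sum(k_n-1)=\infty$.*

*(ii) If $\lambda_n$ is uniform on an interval $I_n\subset[a,b]$ of length $\sigma_n>0$, then regularity is removable if and only if $\sum(k_n-1)\sigma_n^{\max\{2,p\}}=\infty$.*

*(iii) If the $\lambda_n$ are deterministic, then regularity is not removable, whatever the sequence $k_n\to1$.*

*When the series in (i) converges, one mapping and one starting point give failure for every sequence $\{\lambda_n\}\subset[a,b]$. When the series in (ii) converges, the same holds for every sequence with $\lambda_n\in I_n$.*

*Proof.* In (i), (3.7) gives
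$$\rho_n\ge\pi_0\min\{1,(k_n-1)\sigma^r\}.$$
In (ii), comparing $\theta$ with the midpoint of $I_n$ gives
$$\rho_n\ge\min\{1/2,\ 4^{-r-1}(k_n-1)\sigma_n^r\}.$$
So Theorem 3.1(b) applies when the stated series diverge.

For the remaining assertions, apply Theorem 3.2 with $\theta_n=a$ in (i), $\theta_n=\inf I_n$ in (ii), and $\theta_n=\lambda_n$ in (iii). For large $N$, the set $\Lambda$ contains all the sequences in question. □
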